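\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\sn}[1]{\|#1\|_{\C{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Attainable distances for a multi-block ADMM applied to
separable convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bregman distances that can serve as the energy of an $m$-block
alternating direction method of multipliers (ADMM) are characterized.
A distance is attainable, with one solution of each subproblem per iteration,
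if and only if it dominates $m$ explicit quadratic forms.
Among the quadratic distances, a scaled Gaussian back substitution gives the
unique one of least determinant.
Every attainable distance is realized, within a factor of 5, by an algorithm
that keeps the usual subproblems and replaces back substitution by mirror steps.
A single run can therefore match the $\C{O}(1/k)$ bound of the best of $J$
quadratic metrics within a factor $\C{O}(\sqrt{\log J})$.
No attainable distance does better in general, and a quadratic distance can
lose a factor of order $\sqrt{J}$.
On a family of feasibility problems, the ergodic residual is
$\C{O}(\sqrt{\log m}/k)$, while that of back substitution is of order
$\sqrt{m}/k$.
\end{abstract}

\section{Introduction}
The problem studied in this paper is the separable convex program
\begin{equation}\label{prob}
\min\ \Phi(x)=\sum_{i=1}^m\phi_i(x_i)
\quad\mbox{subject to}\quad Ax=\sum_{i=1}^m A_ix_i=b,
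\end{equation}
where $\phi_i:\R^{n_i}\to\R\cup\{\infty\}$ is closed, proper, and convex,
$A_i$ is $N$ by $n_i$, and $n=\sum_i n_i$.
The Lagrangian is $\C{L}(x,\lambda)=\Phi(x)+\ip{\lambda}{Ax-b}$.
Its saddle points form the set $\C{W}^*$ of pairs with $Ax^*=b$ and
$-A_i\tr\lambda^*\in\partial\phi_i(x_i^*)$ for each $i$.
This set is assumed nonempty in the convergence theorems.

The alternating direction method of multipliers (ADMM) \cite{GM76} minimizes
the augmented Lagrangian over one block at a time and then updates the
multiplier.
Given a penalty $\rho>0$, a multiplier $\lambda^k$, and an estimate $w$ of the
solution, the subproblem for block $i$ is
\begin{equation}\label{sub}
z_i^k=\arg\min_u\ \phi_i(u)+\frac{\rho}{2}
\Big\|\sum_{j<i}A_jz_j^k+A_iu+\sum_{j>i}A_jw_j-b+\frac{\lambda^k}{\rho}\Big\|^2
+\frac{\rho}{2}\|u-w_i\|_{\Qb_i}^2,
\end{equation}
where $Q_i\succ0$ and $\Qb_i:=Q_i-A_i\tr A_i\succeq0$.
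The classical subproblem has $\Qb_i=0$, and taking $Q_i$ to be a multiple of
the identity linearizes the penalty.
A pass through $i=1,\ldots,m$ is called a sweep.

With two blocks, ADMM has an $\C{O}(1/k)$ ergodic rate \cite{HY12};
with three, it can diverge \cite{CHYY16}.
He, Tao, and Yuan \cite{HTY12} restored convergence by following each sweep
with a Gaussian back substitution.
Hager and Zhang \cite{HZ20} obtained convergence rates for an inexact version
of this method based on (\ref{sub}).
Their rates come from the decay of an energy in which the primal error is
measured by the matrix $MQ^{-1}M\tr$.
Here $Q$ is block diagonal with blocks $Q_i$, and $M$ is block lower triangular
with $M_{ii}=Q_i$ and $M_{ij}=A_i\tr A_j$ for $j<i$.

Other convergent multi-block methods include the proximal Jacobi method
\cite{DLPY17} and those derived from resolvent splittings on graphs
\cite{BCN24,CLL26,MT23}.
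Several papers treat whole families of methods.
He and Yuan \cite{HY22} construct the corrections that go with a given
prediction step, {\AA}kerman et al.\ \cite{ACGN25} characterize the averaged
frugal splittings with minimal lifting, and Bassett and Barkley \cite{BB24}
select a splitting by semidefinite programming.
In all this work, the subproblem solutions are combined linearly and the error
is measured in a quadratic norm.
Nonquadratic distances appear in Bregman ADMM \cite{WB14}, in the primal-dual
method of \cite{CP16}, and in composite Mirror Prox \cite{HJN15}.
There the distance is part of the subproblem, so it must be simple enough to be
minimized together with the objective.

The matrix $MQ^{-1}M\tr$ couples the blocks, although each subproblem involves
only one.
This suggests a question that does not seem to have been asked.
\emph{If the subproblems are kept and the computations between them are
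arbitrary, which distances can replace $MQ^{-1}M\tr$ in the energy, and how good
a choice is back substitution?}

We show that the answer is governed by a single norm $\sn{\cdot}$, built from
the tail sums $\sum_{j\ge i}A_jx_j$.
A Bregman distance $D$ is attainable if and only if
$D(x,y)\ge\frac12\sn{x-y}^2$ (Theorem~\ref{main}).
It need not be quadratic or separable, and it never enters a subproblem.
When $\Qb_i=0$ for each $i$, the matrix $MQ^{-1}M\tr$ defines the John ellipsoid
of this norm; in general it does so after a block diagonal rescaling of the
back substitution (Theorem~\ref{john}).

Nonquadratic distances are useful because the best metric depends on the
unknown solution.
Given $J$ attainable quadratic metrics, we construct one algorithm whose error
bound is within a factor $\C{O}(\sqrt{\log J})$ of the best of them, for every
problem and at every iteration (Theorem~\ref{mix}).
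In the worst case, the smallest possible factor has order
$\sqrt{\min\{\log J,m\}}$ among all attainable distances, and order
$\sqrt{\min\{J,m\}}$ among quadratic ones (Theorem~\ref{price}).
The same gap occurs between the actual residuals of the algorithms
(Theorem~\ref{separation}).

Several of the tools are borrowed.
The correction is a mirror step \cite{NY83}, used as in the hybrid Bregman
method of Solodov and Svaiter \cite{SS00}, but taken after each block.
It has the form of temporal difference learning \cite{Sutton88}, for which a
worst-case analysis is given in \cite{SW96} and a mirror version in \cite{ML12}.
The sufficiency proof in Theorem~\ref{main} is an estimate sequence argument
\cite{Nesterov04}.
Combining $J$ Euclidean norms through an $\ell_q$ norm with $q\approx\log J$
is familiar from multiple kernel learning \cite{KST12}, and
Theorem~\ref{price}(b) rests on the known lower bound for the range of a
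function that is strongly convex in $\ell_\infty$ (see \cite{ST18}).

Section~\ref{structure} describes the algorithm and the norm $\sn{\cdot}$.
Section~\ref{global} states the decay property and global convergence,
which are proved in the Appendix.
Section~\ref{attain} characterizes the attainable distances,
Section~\ref{rates} derives convergence rates, and
Section~\ref{lower} gives the lower bounds.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x\tr Px$ for $P\succeq0$.
The tail sums of $x\in\R^n$ are
\[
S_ix=\sum_{j\ge i}A_jx_j,\qquad\mbox{so that}\quad S_1=A,\quad S_{m+1}=0 .
\]
The $n$ by $n_i$ matrix $I_i$ places a vector in block $i$ and zeros elsewhere.
A differentiable convex function $\omega:\R^n\to\R$ has conjugate $\omega^*$
and Bregman distance
\[
D(x,y)=\omega(x)-\omega(y)-\ip{\nabla\omega(y)}{x-y}.
\]
Positive constants written $c$ depend only on $A$, $Q$, $\rho$, and the
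stepsize $\alpha$.

\section{Algorithm Structure}\label{structure}
Let $\omega$ be differentiable and strongly convex, so that $\nabla\omega$ is
invertible with inverse $\nabla\omega^*$.
The algorithm below, called TD-ADMM, revises the estimate $w$ in (\ref{sub})
after every block.
The index $k$ is omitted from quantities that are internal to a sweep.

\begin{center}
\begin{tabular}{ll}
\hline\\[-.12in]
\multicolumn{2}{l}{{\bf Parameters:} $\rho>0$, $\alpha\in(0,1)$, and $\omega$.
\quad {\bf Starting guess:} $y^1$ and $\lambda^1$; $k=1$.}\\[.05in]
{\bf Step 1:} & Set $w^1=y^k$ and $r_0=Ay^k-b$. For $i=1,\ldots,m$:\\[.03in]
& 1a. Compute $z_i^k$ from (\ref{sub}) with $w=w^i$, and set
$u_i=z_i^k-w_i^i$.\\[.03in]
& 1b. Set $r_i=\sum_{j\le i}A_jz_j^k+S_{i+1}w^i-b$ and
$v^i=S_i\tr(r_i-r_{i-1})+I_i\Qb_iu_i$.\\[.03in]
& 1c. Define $w^{i+1}$ by
$\nabla\omega(w^{i+1})=\nabla\omega(w^i)+\alpha v^i$.\\[.05in]
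{\bf Step 2:} & Set $y^{k+1}=w^{m+1}$ and
$\lambda^{k+1}=\lambda^k+\alpha\rho(Az^k-b)$.\\[.05in]
{\bf Step 3:} & Increase $k$ by one and return to Step 1.\\[.03in]
\hline
\end{tabular}
\end{center}

Back substitution is a special case.
For a block diagonal matrix $B\succ0$, define
\[
P_B=MB^{-1}M\tr .
\]

\begin{lemma}\label{backsub}
If $\omega(x)=\frac12\|x\|_{P_B}^2$, then $w_j^i=y_j^k$ for $j\ge i$,
$r_i-r_{i-1}=A_iu_i$, $v^i=MI_iu_i$, and
\begin{equation}\label{gbs}
M\tr(y^{k+1}-y^k)=\alpha B(z^k-y^k).
\end{equation}
\end{lemma}
\begin{proof}
Suppose that the first claim holds for $w^1,\ldots,w^i$, as it does when $i=1$.
Then $u_i=z_i^k-y_i^k$ and $r_i-r_{i-1}=A_iu_i$.
Block $j$ of $v^i$ is therefore $0$ for $j<i$, $Q_iu_i$ for $j=i$, and
$A_j\tr A_iu_i$ for $j>i$.
That is, $v^i=MI_iu_i$, and Step~1c becomes
$M\tr(w^{i+1}-w^i)=\alpha BI_iu_i$.
Since $M\tr$ is block upper triangular, $w^{i+1}-w^i$ vanishes in the blocks
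$j>i$, which completes the induction.
Summing over $i$ gives (\ref{gbs}).
\end{proof}

For $B=Q$, this is the algorithm of \cite{HZ20} with exact subproblems.
If $A_i=Q_i=B_i=I$, then (\ref{gbs}) reads
\[
S_iy^{k+1}=S_iy^k+\alpha\,(z_i^k+S_{i+1}y^k-S_iy^k).
\]
This is the tabular temporal difference rule TD(0) of \cite{Sutton88} for
predicting the sum of the remaining blocks, which explains the name of the
algorithm.

To say which other functions $\omega$ can be used, let $H$ be block diagonal
with $H_i=Q_i+\Qb_i$, and define
\begin{align}
K_i(x)&=\max_u\ \big\{\|A_iu+S_{i+1}x\|^2-2\ip{Q_iu}{u-x_i}\big\}\label{Kmax}\\
&=\|S_{i+1}x\|^2+\|(M\tr x)_i\|_{H_i^{-1}}^2 .\label{Kform}
\end{align}
The two expressions agree because the quantity in braces equals
$\|S_{i+1}x\|^2+2\ip{u}{(M\tr x)_i}-\|u\|_{H_i}^2$.
The \emph{sweep norm} and its dual are
\[
\sn{x}=\max_{1\le i\le m}\sqrt{K_i(x)}\qquad\mbox{and}\qquad
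\|v\|_*=\max\{\ip{v}{x}:\sn{x}\le1\}.
\]
The next lemma shows in particular that $\sn{\cdot}$ is a norm.

\begin{lemma}\label{normlemma}
For every $x\in\R^n$ and every $i$,
\begin{gather}
\max\big\{\|S_ix\|^2,\ \tfrac12\|x_i\|_{Q_i}^2\big\}\le K_i(x)\le
\|S_ix\|^2+\|S_{i+1}x\|^2+\tfrac12\|x_i\|_{\Qb_i}^2,\label{Kbounds}\\
\sn{x}^2\le\|x\|_{P_H}^2\le m\,\sn{x}^2.\label{sandwich}
\end{gather}
\end{lemma}
\begin{proof}
The lower bounds in (\ref{Kbounds}) come from $u=x_i$ and $u=x_i/2$ in
(\ref{Kmax}).
For the upper bound, write the quantity in braces as
\[
\|S_ix\|^2+\|S_{i+1}x\|^2+\tfrac12\|x_i\|_{\Qb_i}^2
-\|A_iu-S_ix\|^2-2\|u-x_i/2\|_{\Qb_i}^2 .
\]
Next, let $a_i=\|(M\tr x)_i\|_{H_i^{-1}}^2$, so that
$\|x\|_{P_H}^2=\sum_ia_i$.
Since $\|S_ix\|^2\le K_i(x)=\|S_{i+1}x\|^2+a_i$, backward induction on $i$
gives $a_i\le K_i(x)\le\sum_{j\ge i}a_j$.
This implies (\ref{sandwich}).
\end{proof}

The condition on $\omega$ that underlies all our results is
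\begin{equation}\label{cond}
D(x,y)\ge\tfrac12\sn{x-y}^2\quad\mbox{for all }x,y\in\R^n .
\end{equation}
Equivalently, $\omega-\frac12K_i$ is convex for each $i$.
By (\ref{sandwich}), the function $\frac12\|\cdot\|_{P_B}^2$ satisfies
(\ref{cond}) whenever $B\preceq H$, and in particular for $B=Q$.

\section{Global Convergence}\label{global}
The results in this section are proved in the Appendix.
For $x$ in the domain of $\Phi$ and $\lambda\in\R^N$, the energy and the
primal-dual gap are
\begin{align*}
E_k(x,\lambda)&=\rho D(x,y^k)+\frac{1}{2\rho}\|\lambda-\lambda^k\|^2,\\
\Delta^k(x,\lambda)&=\C{L}(z^k,\lambda)
-\C{L}\big(x,\lambda^k+\rho(Ay^k-b)\big).
\end{align*}
When $Ax=b$, the gap is $\C{L}(z^k,\lambda)-\Phi(x)$, which is nonnegative for
$(x,\lambda)\in\C{W}^*$.
We also define
\[
R_i(x)=\sum_{j\le i}A_jz_j^k+S_{i+1}x-b,\qquad g_i=A_i\tr r_i+\Qb_iu_i,
\]
so that $r_0=R_0(y^k)$ and $r_i=R_i(w^i)$, and
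\begin{equation}\label{G}
G_i(x)=\sum_{j\le i}\ip{g_j}{x_j-z_j^k}+\tfrac12\|R_i(x)\|^2-\ip{r_0}{R_0(x)},
\qquad 0\le i\le m .
\end{equation}
The first lemma holds no matter how the estimates $w^i$ are produced.

\begin{lemma}\label{basic}
If Steps {\rm 1a} and {\rm 1b} are performed with arbitrary points
$w^1,\ldots,w^m$, and $\lambda^{k+1}$ is given by Step~{\rm 2}, then
\[
\alpha\Delta^k(x,\lambda)\le\alpha\rho\,G_m(x)+\frac{1}{2\rho}
\big(\|\lambda-\lambda^k\|^2-\|\lambda-\lambda^{k+1}\|^2\big).
\]
\end{lemma}

The mirror steps turn $G_m$ into a telescoping term.

\begin{lemma}\label{decay}
Suppose that either
\begin{itemize}
\item[\rm(i)] $\omega$ satisfies {\rm(\ref{cond})} and $\alpha\le1/5$, or
\item[\rm(ii)] $\omega=\frac12\|\cdot\|_{P_B}^2$ with $B\preceq H$, and
$\alpha<1$.
\end{itemize}
Then the iterates of TD-ADMM satisfy
\begin{equation}\label{Edecay}
E_k(x,\lambda)-E_{k+1}(x,\lambda)\ge\alpha\Delta^k(x,\lambda)+c\,d_k^2
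\end{equation}
for all $x$ in the domain of $\Phi$ and all $\lambda$, where
$d_k=\|z^k-y^k\|+\sum_{i=0}^m\big(\|r_i\|+\|w^{i+1}-y^k\|\big)$.
\end{lemma}

In case (ii) with $B=Q$ and $(x,\lambda)\in\C{W}^*$, this is the decay property
of \cite[Lemma~3.2]{HZ20} for exact subproblems.

\begin{theorem}\label{converge}
Under either hypothesis of Lemma~{\rm\ref{decay}}, there exists
$(x^*,\lambda^*)\in\C{W}^*$ such that $y^k\to x^*$, $z^k\to x^*$, and
$\lambda^k\to\lambda^*$.
\end{theorem}

\section{Attainable Distances}\label{attain}
We now allow arbitrary computations between the subproblems.
The quadratic part of (\ref{sub}) has Hessian $\rho Q_i$, so the subproblem can
be written
\begin{equation}\label{center}
z_i^k=\arg\min_u\ \phi_i(u)+\frac{\rho}{2}\|u-p_i\|_{Q_i}^2
\end{equation}
for a suitable center $p_i$.
Fix $A$, $Q$, and $\rho$.
A \emph{sweep rule} chooses $p_i$, for $i=1,\ldots,m$, as any function of $b$,
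$y^k$, $\lambda^k$, and $z_1^k,\ldots,z_{i-1}^k$.
It then chooses $y^{k+1}$ and $\lambda^{k+1}$ as any functions of $b$, $y^k$,
$\lambda^k$, and $z^k$.

\begin{definition}
A differentiable convex function $\omega$, or its distance $D$, is
\emph{attainable} if for each $\alpha\in(0,1)$ there is a sweep rule for which
\begin{equation}\label{att}
E_k(x,\lambda)-E_{k+1}(x,\lambda)\ge\alpha\Delta^k(x,\lambda)
\end{equation}
holds for all closed proper convex $\phi_i$, all $b$, $y^k$, $\lambda^k$,
and $\lambda$, and all $x$ in the domain of $\Phi$.
A matrix $P$ is attainable if $\frac12\|\cdot\|_P^2$ is attainable.
\end{definition}

\begin{theorem}\label{main}
A differentiable convex function $\omega$ is attainable if and only if it
satisfies {\rm(\ref{cond})}.
\end{theorem}
\begin{proof}
{\bf Necessity.}
Fix $\alpha$ and a rule that satisfies (\ref{att}).
Given $y$, take $y^k=y$, $\lambda^k=0$, and $b=Ay$.
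Since $E_{k+1}\ge0$, we have
\begin{equation}\label{onesweep}
\alpha\big(\Phi(z^k)-\Phi(x)+\ip{\lambda}{A(z^k-y)}\big)\le
\rho D(x,y)+\frac{1}{2\rho}\|\lambda\|^2 .
\end{equation}

We first show by induction on $j$ that the rule chooses $p_j=y_j$ after
receiving the answers $z_l^k=y_l$, $l<j$.
Let $\phi_j=\frac{\rho}{2}\|\cdot-y_j\|_{Q_j}^2$ and let the other functions
vanish.
By the induction hypothesis, $z_l^k=y_l$ for $l<j$, and by (\ref{center}),
$z_j^k=(p_j+y_j)/2$.
Inequality (\ref{onesweep}) with $x=y$ and $\lambda=0$ gives
$\phi_j(z_j^k)\le0$.
Hence $p_j=y_j$.

Now fix $x$, $i$, and $u\in\R^{n_i}$, and let $\xi=x-y$.
Take $\phi_j=0$ for $j<i$, take $\phi_i=-\rho\ip{Q_iu}{\cdot}$, and for $j>i$
let $\phi_j$ be the indicator function of $\{x_j\}$.
Then $z_j^k=y_j$ for $j<i$, $z_i^k=y_i+u$, and $z_j^k=x_j$ for $j>i$.
Consequently,
\[
A(z^k-y)=A_iu+S_{i+1}\xi\quad\mbox{and}\quad
\Phi(z^k)-\Phi(x)=-\rho\ip{Q_iu}{u-\xi_i}.
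\]
With $\lambda=\alpha\rho A(z^k-y)$, inequality (\ref{onesweep}) becomes
\[
\alpha^2\|A_iu+S_{i+1}\xi\|^2-2\alpha\ip{Q_iu}{u-\xi_i}\le2D(x,y).
\]
Letting $\alpha$ tend to 1 and maximizing over $u$ and $i$ gives (\ref{cond}).

{\bf Sufficiency.}
Assume (\ref{cond}) and fix $\alpha\in(0,1)$.
We keep Steps 1a, 1b, and 2 of TD-ADMM, but choose the points $w^i$ by
\[
w^{i+1}=\arg\min_xF_i(x),\qquad F_i(x)=D(x,y^k)-\alpha G_i(x),
\qquad 0\le i\le m .
\]
By (\ref{G}), $F_i$ differs from $\omega(x)-\frac{\alpha}{2}\|S_{i+1}x\|^2$ by
an affine function.
It is strongly convex by (\ref{Kbounds}) and (\ref{cond}), so its minimizer
exists, and
\begin{equation}\label{Fexpand}
F_i(x)=F_i(w^{i+1})+D(x,w^{i+1})-\frac{\alpha}{2}\|S_{i+1}(x-w^{i+1})\|^2 .
\end{equation}
Since $F_i$ is known once $z_1^k,\ldots,z_i^k$ have been computed, this defines
a sweep rule.

We claim that $F_i\ge0$ for every $i$.
This holds for $i=0$ because
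$G_0(x)=\frac12\|A(x-y^k)\|^2-\frac12\|r_0\|^2$.
Suppose that $F_{i-1}\ge0$, and put $\xi=x-w^i$ and $\tau=R_{i-1}(w^i)$.
Then $r_i=\tau+A_iu_i$ and $g_i=A_i\tr\tau+Q_iu_i$, so
\[
G_i(x)-G_{i-1}(x)=\ip{A_i\tr\tau+Q_iu_i}{\xi_i-u_i}
+\tfrac12\|\tau+A_iu_i+S_{i+1}\xi\|^2-\tfrac12\|\tau+S_i\xi\|^2 .
\]
The terms containing $\tau$ cancel, and (\ref{Kmax}) yields
\[
G_i(x)-G_{i-1}(x)\le\tfrac12K_i(\xi)-\tfrac12\|S_i\xi\|^2 .
\]
Combining this with (\ref{Fexpand}) for $F_{i-1}$, we obtain
\[
F_i(x)\ge F_{i-1}(w^i)+D(x,w^i)-\frac{\alpha}{2}K_i(\xi)\ge0,
\]
which proves the claim.
Since $S_{m+1}=0$, (\ref{Fexpand}) now gives $F_m(x)\ge D(x,y^{k+1})$.
That is, $\alpha G_m(x)\le D(x,y^k)-D(x,y^{k+1})$, and (\ref{att}) follows from
Lemma~\ref{basic}.
\end{proof}

The rule in the proof requires an auxiliary minimization for each block.
TD-ADMM avoids it: by Lemma~\ref{decay}, it satisfies (\ref{att}) with
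$\alpha=1/5$ for every attainable distance.

\begin{remark}\label{robust}
Take $u=0$ and $Ax=Ay$ in the necessity proof.
Then the comparison point solves each test problem, and the matrices in
(\ref{center}) only need to be positive definite.
Hence the condition
\begin{equation}\label{weak}
2D(x,y)\ge\max_i\|S_i(x-y)\|^2\quad\mbox{whenever }Ax=Ay
\end{equation}
remains necessary if the $Q_i$ are changed, or if (\ref{att}) is required only
when $x$ is a solution.
Jacobi rules, which ignore the earlier $z_j^k$, are included.
\end{remark}

We can now locate back substitution among the attainable distances.

\begin{theorem}\label{john}
The matrix $P_H$ is attainable, and every other attainable matrix has a strictly
larger determinant.
Thus $\{x:\|x\|_{P_H}\le1\}$ is the John ellipsoid of the sweep norm.
Moreover, every attainable distance satisfies
\[
\tfrac12\|x-y\|_{P_H}^2\le m\,D(x,y)\quad\mbox{for all }x,y .
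\]
\end{theorem}
\begin{proof}
The attainability of $P_H$ and the last inequality follow from
(\ref{sandwich}) and Theorem~\ref{main}.
Let $P$ be attainable, and let $\tilde P=H^{1/2}M^{-1}PM^{-\sf T}H^{1/2}$ be its
matrix in the coordinates $\xi=H^{-1/2}M\tr x$.
In these coordinates $P_H$ is the identity.
By (\ref{Kform}) and (\ref{cond}), $\|\xi_i\|^2\le\xi\tr\tilde P\xi$ for each
$i$.
Hence $\ip{e}{\xi}^2\le\xi\tr\tilde P\xi$ for each coordinate vector $e$, and
the choice $\xi=\tilde P^{-1}e$ gives $e\tr\tilde P^{-1}e\le1$.
The trace of $\tilde P^{-1}$ is therefore at most $n$.
The arithmetic-geometric mean inequality for its eigenvalues shows that
$\det\tilde P\ge1$, with equality only for $\tilde P=I$.
\end{proof}

Since $Q\preceq H\preceq2Q$, the matrix $P_Q$ of \cite{HZ20} satisfies
$P_H\preceq P_Q\preceq2P_H$.
If every $\Qb_i$ vanishes, then $P_Q=P_H$, and no attainable matrix improves on
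it in one direction without being worse in another.
Otherwise, $P_Q$ is improved by taking $B=H$ in (\ref{gbs}), which is a
correction of the type considered in \cite{HY22}.

\section{Sublinear Convergence Rates}\label{rates}
Rates will be given for the averages $\bar z^t=\frac1t\sum_{k=1}^tz^k$.

\begin{theorem}\label{ergodic}
Under either hypothesis of Lemma~{\rm\ref{decay}}, for every solution $x^*$,
every $\lambda\in\R^N$, and every $t\ge1$,
\begin{equation}\label{erg}
\C{L}(\bar z^t,\lambda)-\Phi(x^*)\le\frac{1}{\alpha t}
\Big(\rho D(x^*,y^1)+\frac{1}{2\rho}\|\lambda-\lambda^1\|^2\Big).
\end{equation}
If $\lambda^1=0$ and each $\phi_i$ is an indicator function, then for every
$\rho$,
\begin{equation}\label{feas}
\|A\bar z^t-b\|\le\frac{\sqrt{2D(x^*,y^1)}}{\alpha t}.
\end{equation}
\end{theorem}
\begin{proof}
Sum (\ref{Edecay}) over $k\le t$ with $x=x^*$, and use the convexity of
$\C{L}(\cdot,\lambda)$ to obtain (\ref{erg}).
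When $\lambda^1=0$, maximizing over $\|\lambda\|=\Lambda$ gives
\begin{equation}\label{merit}
\Phi(\bar z^t)-\Phi(x^*)+\Lambda\|A\bar z^t-b\|\le\frac{1}{\alpha t}
\Big(\rho D(x^*,y^1)+\frac{\Lambda^2}{2\rho}\Big).
\end{equation}
For indicator functions, both values of $\Phi$ are zero.
Dividing by $\Lambda$ and minimizing over $\Lambda>0$ gives (\ref{feas}).
\end{proof}

Since $\Phi(\bar z^t)-\Phi(x^*)\ge-\|\lambda^*\|\,\|A\bar z^t-b\|$, the right
side of (\ref{merit}) bounds both $|\Phi(\bar z^t)-\Phi(x^*)|$ and
$\frac{\Lambda}{2}\|A\bar z^t-b\|$ when $\Lambda\ge2\|\lambda^*\|$.

We next choose $\omega$ to compete with many metrics at once.
A \emph{dictionary} is a list of matrices $U_1,\ldots,U_J$ with $n$ rows, whose
ranges together span $\R^n$, and for which
\begin{equation}\label{dict}
\sn{U_ja}\le\|a\|\quad\mbox{for all }a\mbox{ and }j.
\end{equation}
The associated norm is
\[
\|x\|_U=\min\Big\{\sum_{j=1}^J\|a_j\|:\ x=\sum_{j=1}^JU_ja_j\Big\}.
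\]
If $P_1,\ldots,P_J$ are attainable, then the matrices $U_j=P_j^{-1/2}$ form a
dictionary by Theorem~\ref{main}, and $\|x\|_U\le\min_j\|x\|_{P_j}$.
Let $q=2+2\ln J$ and $\beta=e(1+2\ln J)$, and define $\omega$ through its
conjugate:
\begin{equation}\label{omega}
\omega^*(\theta)=\ip{\theta}{y^1}
+\frac{1}{2\beta}\Big(\sum_{j=1}^J\|U_j\tr\theta\|^q\Big)^{2/q}.
\end{equation}
Step 1c is then explicit.
Starting from $\theta=0$, one adds $\alpha v^i$ to $\theta$ and sets
$w^{i+1}=\nabla\omega^*(\theta)$.

\begin{theorem}\label{mix}
The function $\omega$ defined by {\rm(\ref{omega})} is attainable, and
\begin{equation}\label{Dmix}
D(x,y^1)\le\frac{\beta}{2}\|x-y^1\|_U^2\quad\mbox{for all }x .
\end{equation}
Hence for any $\rho_0>0$, TD-ADMM with $\alpha=1/5$ and
$\rho=\rho_0/\sqrt{\beta}$ converges, and for all $\lambda$ and $t$,
\[
\C{L}(\bar z^t,\lambda)-\Phi(x^*)\le\frac{5\sqrt{\beta}}{2t}
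\Big(\rho_0\|x^*-y^1\|_U^2+\frac{1}{\rho_0}\|\lambda-\lambda^1\|^2\Big).
\]
\end{theorem}
\begin{proof}
For a list of vectors $a=(a_1,\ldots,a_J)$, put
$|a|_q=(\sum_j\|a_j\|^q)^{1/q}$.
The function $\frac12|a|_q^2$ is strictly convex and continuously
differentiable.
At $a\ne0$, its second derivative in a direction $h$ is at most
\[
(q-1)\,|a|_q^{2-q}\sum_j\|a_j\|^{q-2}\|h_j\|^2\le(q-1)\,|h|_q^2,
\]
where the inequality is H\"older's.
For $h_j=U_j\tr v$, condition (\ref{dict}) gives $\|h_j\|\le\|v\|_*$, so that
$(q-1)|h|_q^2\le(q-1)J^{2/q}\|v\|_*^2\le\beta\|v\|_*^2$.
It follows that
\begin{equation}\label{smooth}
\omega^*(\theta+v)\le\omega^*(\theta)+\ip{\nabla\omega^*(\theta)}{v}
+\tfrac12\|v\|_*^2 .
\end{equation}

Since the ranges of the $U_j$ span $\R^n$, the function $\omega^*$ is strictly
convex and grows quadratically.
Thus $\omega$ is finite and differentiable.
Given $y$, let $\theta=\nabla\omega(y)$, so that $y=\nabla\omega^*(\theta)$.
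By (\ref{smooth}),
\[
\omega(x)\ge\sup_v\big\{\ip{\theta+v}{x}-\omega^*(\theta)-\ip{y}{v}
-\tfrac12\|v\|_*^2\big\}
=\omega(y)+\ip{\theta}{x-y}+\tfrac12\sn{x-y}^2,
\]
which is (\ref{cond}).

Finally, $\omega$ and its gradient vanish at $y^1$, so $D(x,y^1)=\omega(x)$.
With $s=(\sum_j\|U_j\tr\theta\|^q)^{1/q}$, we have
$\ip{\theta}{x-y^1}\le s\|x-y^1\|_U$ for every $\theta$.
Therefore
\[
\omega(x)\le\sup_{s\ge0}\Big\{s\|x-y^1\|_U-\frac{s^2}{2\beta}\Big\}
=\frac{\beta}{2}\|x-y^1\|_U^2 .
\]
The remaining claims follow from Theorems \ref{converge} and \ref{ergodic}.
\end{proof}

For example, Lemma~\ref{normlemma} shows that $P_H^{-1/2}$ and the $m$ matrices
$I_i(2Q_i)^{-1/2}$ form a dictionary for every $A$.
Here $\beta=\C{O}(\log m)$, and
\[
\|x\|_U=\min_{x=x'+x''}\Big\{\|x'\|_{P_H}+\sqrt2\sum_{i=1}^m\|x_i''\|_{Q_i}
\Big\}.
\]
The square of $\sum_i\|x_i\|_{Q_i}$ is the infimum of the Jacobi metrics
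$\sum_i\|x_i\|_{Q_i}^2/\pi_i$ over positive weights with $\sum_i\pi_i=1$.
One run thus competes with back substitution, with every weighting of the
Jacobi metric, and with every division of the error between the two.

\begin{remark}
Suppose that every $\Qb_i$ vanishes, that $\|S_ix\|\le\kappa\|x\|_X$ for some
norm $\|\cdot\|_X$, and that $\omega_0$ is differentiable and strongly convex
with modulus 1 in this norm.
By (\ref{Kbounds}), $2\kappa^2\omega_0$ is attainable, whether or not it is
separable.
For instance, let $x$ be an $s$ by $s$ matrix, let the blocks be its entries in
row order, and let $\|\cdot\|_X$ be the nuclear norm.
Each tail of $x$ is a sum of two submatrices, so we can take
$\kappa=2\max\{\|Ax\|:\|x\|_X\le1\}$.
By \cite{BCL94}, a multiple of a squared Schatten norm serves as $\omega_0$,
with $\omega_0(x)=\C{O}(\log s)\|x\|_X^2$.
TD-ADMM then has the Mirror Prox rate for the nuclear norm, although
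$\Phi$ is accessed only through scalar proximal steps.
\end{remark}

\begin{remark}
The subproblems can also be solved by the accelerated inner loop of
\cite{HZ20}, with either of its parameter choices, when $\phi_i$ is the sum of
a smooth and a simple convex function.
That loop starts from a point $x_i^k$ and returns $z_i^k$, $x_i^{k+1}$, and a
number $\Gamma_i^k>0$ which is nondecreasing in $k$.
The proof of \cite[Lemma~3.1]{HZ20}, in the appendix of the arXiv version,
shows that (\ref{subgrad}) below holds after
$(\|x_i-x_i^k\|^2-\|x_i-x_i^{k+1}\|^2)/(2\Gamma_i^k)$ is added to its right
side.
No other property of $z_i^k$ is used in Lemmas \ref{basic} and \ref{decay}.
Hence (\ref{erg}) holds with the additional term
$\sum_i\|x_i^*-x_i^1\|^2/(2t\Gamma_i^1)$.
\end{remark}

\section{Lower Bounds}\label{lower}
Given attainable matrices $P_1,\ldots,P_J$, define the \emph{ratio} of $\omega$
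to be
\[
\sup\Big\{\frac{2D(x,y^1)}{\min_j\|x-y^1\|_{P_j}^2}:\ Ax=b,\ x\ne y^1\Big\}.
\]
After the penalty is rescaled as in Theorem~\ref{mix}, the square root of the
ratio is the factor lost in the bound (\ref{erg}).
The ratio is at most $m$ for $P_H$, and at most $e(1+2\ln J)$ for
(\ref{omega}).
By Theorem~\ref{main} and duality, a matrix $P\succ0$ is attainable exactly when
\begin{equation}\label{dualcond}
v\tr P^{-1}v\le\|v\|_*^2\quad\mbox{for all }v .
\end{equation}
So the harmonic mean $(\frac1J\sum_jP_j^{-1})^{-1}$ is attainable, and its ratio
is at most $J$.
We show that these three bounds are sharp up to constants.

In this section, $A_i=Q_i=I$, $b=0$, $y^1=0$, and $\lambda^1=0$.
A point is then determined by its tail sums.
For $s\in\R^p$ with $p\le m-1$, and for $a\in\R^N$, let $x(s,a)$ be the point
with $S_{l+1}x=s_la$ for $1\le l\le p$ and with all other tail sums zero.
It is feasible since $S_1x=0$, and by (\ref{Kbounds}),
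\begin{equation}\label{signs}
\sn{x(s,a)}^2\le2\|a\|^2\quad\mbox{for }s\in\{-1,1\}^p .
\end{equation}
The coordinate vectors in $\R^N$ are denoted $e_1,e_2,\ldots$.

\begin{theorem}\label{price}
Let $m\ge2$ and $J\ge2$.
\begin{itemize}
\item[\rm(a)] There are attainable $P_1,\ldots,P_J$ for which every attainable
matrix has ratio at least $\frac18\min\{J,m-1\}$.
\item[\rm(b)] There are attainable $P_1,\ldots,P_J$ for which every attainable
$\omega$ has ratio at least $\frac14\min\{\lfloor\log_2J\rfloor,m-1\}$.
\end{itemize}
\end{theorem}
\begin{proof}
For $s\in\{-1,1\}^p$, let $x^s=x(s,e_1)$ and define $P_s$ by
\[
P_s^{-1}=\tfrac14x^s(x^s)\tr+\tfrac12P_H^{-1}.
\]
This matrix is attainable by (\ref{dualcond}) and (\ref{signs}).
Evaluating the quadratic form of $P_s^{-1}$ at $P_sx^s$ gives
$\|x^s\|_{P_s}^2\ge\frac14\|x^s\|_{P_s}^4$, so $\|x^s\|_{P_s}^2\le4$.
We list the matrices $P_s$ for at most $J$ sign vectors, with repetitions if
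needed.
The ratio is at least $p/4$ if $2D(x^s,0)\ge p$ for one of these vectors.
Write $x^s=\sum_ls_lh^l$, where the only nonzero tail sum of $h^l$ is
$S_{l+1}h^l=e_1$.

(a) Let $p$ be the largest power of 2 not exceeding $\min\{J,m-1\}$, and let
$s$ run over the rows of a Hadamard matrix of order $p$.
Its columns are orthogonal, so (\ref{weak}) gives, for any attainable $P$,
\begin{equation}\label{hadamard}
\frac1p\sum_s\|x^s\|_P^2=\sum_{l=1}^p\|h^l\|_P^2\ge p .
\end{equation}

(b) Let $p=\min\{\lfloor\log_2J\rfloor,m-1\}$, and use all $2^p$ sign vectors.
For any feasible $x$, (\ref{weak}) gives
\[
D(x+h^l,0)+D(x-h^l,0)-2D(x,0)=D(x+h^l,x)+D(x-h^l,x)\ge1 .
\]
Starting from $x=0$, the signs can therefore be chosen one at a time so that
$D(\cdot,0)$ increases by at least $1/2$ at each of the $p$ steps.
\end{proof}

The only property of the competing distance used here is (\ref{weak}).
Thus the lower bounds also cover the methods in Remark~\ref{robust}.

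Theorem~\ref{price} compares error bounds, and our last result compares the
errors themselves.
Let $N\ge2$, let $p=m-1$ be a power of 2, and fix a Hadamard matrix of
order $p$.
Let $\C{F}$ be the family of problems in which each $\phi_i$ is the indicator
function of a closed convex set, and some $x(s,a)$ is a solution, where $s$ is a
row of the Hadamard matrix and $\|a\|\le1$.

\begin{theorem}\label{separation}
For every $\rho>0$, the following hold.
\begin{itemize}
\item[\rm(a)] There is an $\omega$ such that TD-ADMM with $\alpha=1/5$
satisfies
\[
\|A\bar z^t\|\le\frac{12\sqrt{1+2\ln m}}{t}
\]
for every problem in $\C{F}$ and every $t\ge1$.
\item[\rm(b)] For back substitution with $B=Q$ and any $\alpha\in(0,1)$, and for
TD-ADMM with any attainable matrix and any $\alpha\le1/5$,
\[
\liminf_{t\to\infty}\ t\,\sup_{\C{F}}\|A\bar z^t\|\ge\frac{\sqrt{m-1}}{\alpha}.
\]
\end{itemize}
\end{theorem}
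\begin{proof}
(a) By (\ref{signs}), the $m-1$ maps $a\mapsto x(s,a)/\sqrt2$, together with
$P_H^{-1/2}$, form a dictionary with $J=m$.
Each problem in $\C{F}$ has a solution with $\|x^*\|_U\le\sqrt2$.
The claim follows from (\ref{feas}) and (\ref{Dmix}), since $5\sqrt{2e}<12$.

(b) By Lemma~\ref{backsub}, both algorithms are TD-ADMM with
$\omega=\frac12\|\cdot\|_P^2$ for an attainable $P$, and Lemma~\ref{decay}
applies to both.
By (\ref{hadamard}), there is a row $s$ for which $x^*=x(s,e_1)$ has
$\nu:=\|x^*\|_P\ge\sqrt{m-1}$.
Write $x_i^*=\xi_ie_1$ and $\kappa_i=\ip{(Px^*)_i}{e_1}$.
Then $\sum_i\xi_i=0$ and $\sum_i\kappa_i\xi_i=\nu^2$.
For $\gamma\in(0,1]$, let $\phi_i$ be the indicator function of the line through
$x_i^*$ with direction $e_1+\gamma\kappa_ie_2$.
This problem belongs to $\C{F}$, and $(x^*,0)\in\C{W}^*$.
By (\ref{Edecay}), the iterates and the sum $\sum_kd_k^2$ are bounded
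independently of $\gamma$.
The constants implied by $\C{O}$ below do not depend on $\gamma$, $k$, or $t$.

We follow the two scalars
\[
a_k=\ip{Px^*}{y^k-x^*}\quad\mbox{and}\quad \ell_k=\ip{e_2}{\lambda^k}/\rho .
\]
Write $z_i^k=x_i^*+\sigma_i(e_1+\gamma\kappa_ie_2)$.
The $\sigma_i$ are bounded, so
$\sum_i\kappa_i\sigma_i=\ip{Px^*}{z^k-x^*}+\C{O}(\gamma)$, and Step~2 gives
\begin{equation}\label{rot1}
\ell_{k+1}-\ell_k=\alpha\gamma\sum_i\kappa_i\sigma_i
=\alpha\gamma a_k+\C{O}(\gamma d_k+\gamma^2).
\end{equation}
By Steps 1b and 1c, block $i$ of $P(y^{k+1}-y^k)$ is $\alpha(r_i-r_0)$.
By the optimality condition for (\ref{sub}), $r_i+\lambda^k/\rho$ is orthogonal
to $e_1+\gamma\kappa_ie_2$.
Since $\sum_i\xi_i=0$, we obtain
\begin{align}
a_{k+1}-a_k&=\alpha\sum_i\xi_i\ip{e_1}{r_i+\lambda^k/\rho}
=-\alpha\gamma\sum_i\xi_i\kappa_i\ip{e_2}{r_i+\lambda^k/\rho}\nonumber\\
&=-\alpha\gamma\nu^2\ell_k+\C{O}(\gamma d_k).\label{rot2}
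\end{align}
In terms of the complex number $\zeta_k=a_k/\nu+{\rm i}\,\ell_k$, relations
(\ref{rot1}) and (\ref{rot2}) become
\[
\zeta_{k+1}=(1+{\rm i}\,\alpha\gamma\nu)\zeta_k+\C{O}(\gamma d_k+\gamma^2),
\qquad\zeta_1=-\nu .
\]

For large $t$, choose $\gamma=\pi/(2\alpha\nu t)$.
The first $t$ powers of $1+{\rm i}\pi/(2t)$ are uniformly bounded, and the
$t$-th power tends to ${\rm i}$.
By the Schwarz inequality,
$\sum_{k\le t}(\gamma d_k+\gamma^2)=\C{O}(t^{-1/2})$.
Hence $\ell_{t+1}\to-\nu$ as $t\to\infty$.
Since $\lambda^{t+1}=\alpha\rho tA\bar z^t$, we have
$\alpha t\|A\bar z^t\|\ge|\ell_{t+1}|$, and (b) follows.
\end{proof}

\section{Conclusion}
A Bregman distance can be the energy of an ADMM sweep exactly when its
generating function is strongly convex with modulus 1 in the sweep norm.
Back substitution with $B=H$ corresponds to the John ellipsoid of that norm.
Its bound is within a factor $\sqrt m$ of the bound for any attainable distance,
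and in general no distance improves the order of this factor.
When the competition is limited to $J$ metrics, TD-ADMM reduces the factor to
$\C{O}(\sqrt{\log J})$, which a quadratic energy cannot do.

These results count sweeps, and hence subproblem solutions.
For a general $\omega$, each of the $m$ corrections in a sweep costs a product
with $A$, a product with $A\tr$, and an evaluation of $\nabla\omega^*$.
A saving in time can therefore be expected only when the subproblems dominate
the cost, and no numerical comparison is claimed.
The lower bounds concern methods with a Bregman energy.
Whether the factor $\sqrt{\log J}$ is necessary for every algorithm is left
open.

\section{Appendix: Proofs of the Decay and Convergence Results}

{\bf Proof of Lemma~\ref{basic}.}
The optimality condition for (\ref{sub}) is
$-A_i\tr\lambda^k-\rho g_i\in\partial\phi_i(z_i^k)$.
Thus
\begin{equation}\label{subgrad}
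\phi_i(z_i^k)-\phi_i(x_i)\le\ip{A_i\tr\lambda^k+\rho g_i}{x_i-z_i^k}.
\end{equation}
We sum over $i$ and use $R_m(x)=r_m=Az^k-b$ and $A(x-z^k)=R_0(x)-r_m$ to obtain
\begin{align*}
\Delta^k(x,\lambda)&\le\rho\sum_{i=1}^m\ip{g_i}{x_i-z_i^k}
-\rho\ip{r_0}{R_0(x)}+\ip{\lambda-\lambda^k}{r_m}\\
&=\rho G_m(x)-\frac{\rho}{2}\|r_m\|^2+\ip{\lambda-\lambda^k}{r_m}.
\end{align*}
Since $\lambda^{k+1}-\lambda^k=\alpha\rho r_m$, we have
\[
\alpha\ip{\lambda-\lambda^k}{r_m}=\frac{1}{2\rho}
\big(\|\lambda-\lambda^k\|^2-\|\lambda-\lambda^{k+1}\|^2\big)
+\frac{\alpha^2\rho}{2}\|r_m\|^2 .
\]
The lemma follows because $\alpha^2\le\alpha$.\qed

\medskip
{\bf Proof of Lemma~\ref{decay}.}
Set $w^0=w^1=y^k$, and define
\[
\delta_i=r_i-r_{i-1}\quad\mbox{and}\quad
\eta_i=\big(\|\delta_i\|^2+2\|u_i\|_{\Qb_i}^2\big)^{1/2}.
\]
Since $A_i(x_i-z_i^k)=R_{i-1}(x)-R_i(x)$, summation by parts gives
\[
\sum_{i=1}^m\ip{A_i\tr r_i}{x_i-z_i^k}
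=\sum_{i=1}^m\ip{\delta_i}{R_{i-1}(x)}+\ip{r_0}{R_0(x)}-\|r_m\|^2 .
\]
We insert this in (\ref{G}), along with the identities
\begin{gather*}
R_{i-1}(x)=r_{i-1}+S_i(x-w^{i-1}),\qquad x_i-z_i^k=(x_i-w_i^i)-u_i,\\
2\ip{\delta_i}{r_{i-1}}=\|r_i\|^2-\|r_{i-1}\|^2-\|\delta_i\|^2 .
\end{gather*}
The terms in $\|r_m\|^2$ cancel, leaving
\begin{equation}\label{Gm}
G_m(x)=\sum_{i=1}^m\Big(\ip{v^i}{x-w^i}+\ip{\delta_i}{S_i(w^i-w^{i-1})}
-\tfrac12\eta_i^2\Big)-\tfrac12\|r_0\|^2 .
\end{equation}
By Step~1c and the definition of $D$,
\begin{equation}\label{three}
\alpha\ip{v^i}{x-w^i}=D(x,w^i)-D(x,w^{i+1})+T_i,
\end{equation}
where $T_i=\alpha\ip{v^i}{w^{i+1}-w^i}-D(w^{i+1},w^i)$.

Condition (\ref{cond}) holds under either hypothesis.
By (\ref{Kbounds}),
\[
\|v^i\|_*\le\|\delta_i\|+\sqrt2\,\|u_i\|_{\Qb_i}\le\sqrt2\,\eta_i .
\]
Since
$\sn{w^{i+1}-w^i}^2\le D(w^{i+1},w^i)+D(w^i,w^{i+1})
=\alpha\ip{v^i}{w^{i+1}-w^i}$, it follows that
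\begin{equation}\label{step}
\sn{w^{i+1}-w^i}\le\sqrt2\,\alpha\eta_i .
\end{equation}

{\bf Case (i).}
By (\ref{cond}), $T_i\le\frac12\alpha^2\|v^i\|_*^2\le\alpha^2\eta_i^2$.
By (\ref{Kbounds}) and (\ref{step}),
\[
\sum_{i=1}^m\ip{\delta_i}{S_i(w^i-w^{i-1})}\le
\sqrt2\,\alpha\sum_{i=2}^m\eta_i\eta_{i-1}\le\sqrt2\,\alpha\sum_{i=1}^m\eta_i^2 .
\]
In this case put $\mu=\frac12-(1+\sqrt2)\alpha$, which is positive for
$\alpha\le1/5$.

{\bf Case (ii).}
By Lemma~\ref{backsub}, $S_i(w^i-w^{i-1})=0$, $v^i=MI_iu_i$, and
$\eta_i=\|u_i\|_{H_i}$.
Hence
$T_i=\frac12\alpha^2\|v^i\|_{P_B^{-1}}^2=\frac12\alpha^2\|u_i\|_{B_i}^2
\le\frac12\alpha^2\eta_i^2$.
In this case put $\mu=(1-\alpha)/2$.

In both cases, (\ref{Gm}) and (\ref{three}) yield
\[
\alpha G_m(x)\le D(x,y^k)-D(x,y^{k+1})
-\alpha\mu\sum_{i=1}^m\eta_i^2-\frac{\alpha}{2}\|r_0\|^2 .
\]
By Lemma~\ref{basic}, it remains to show that
$d_k\le c\,(\|r_0\|+\sum_i\eta_i)$.
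This bound holds for $\|r_i\|$ because $\|\delta_j\|\le\eta_j$, and for
$\|w^{i+1}-y^k\|$ by (\ref{step}).
It holds for $\|u_i\|$ because
\[
A_iu_i=\delta_i-S_i(w^i-w^{i-1})\quad\mbox{and}\quad
\|u_i\|_{Q_i}^2=\|A_iu_i\|^2+\|u_i\|_{\Qb_i}^2 .
\]
Finally, it holds for $z_i^k-y_i^k=u_i+(w_i^i-y_i^k)$.\qed

\medskip
{\bf Proof of Theorem~\ref{converge}.}
At any point of $\C{W}^*$, the gap is nonnegative.
By (\ref{Edecay}), the energy at that point is nonincreasing in $k$, and
$d_k\to0$.
By (\ref{cond}), the sequence $(y^k,\lambda^k)$ is bounded, so a subsequence
converges to a limit $(x^*,\lambda^*)$.
Along this subsequence, $z^k\to x^*$, $r_i\to0$, and $g_i\to0$.
Hence $Ax^*=b$.
Since $-A_i\tr\lambda^k-\rho g_i\in\partial\phi_i(z_i^k)$ and the graph of
$\partial\phi_i$ is closed, we conclude that $(x^*,\lambda^*)\in\C{W}^*$.
The gradient of a differentiable convex function is continuous, so
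$E_k(x^*,\lambda^*)$ tends to zero along the subsequence.
Being nonincreasing, it tends to zero along the entire sequence.
By (\ref{cond}), $(y^k,\lambda^k)\to(x^*,\lambda^*)$, and $z^k\to x^*$ because
$d_k\to0$.\qed

\begin{thebibliography}{99}

\bibitem{ACGN25}
{\sc A.~{\AA}kerman, E.~Chenchene, P.~Giselsson, and E.~Naldi},
{\em Splitting the forward-backward algorithm: A full characterization},
arXiv:2504.10999, 2025.

\bibitem{BCL94}
{\sc K.~Ball, E.~A. Carlen, and E.~H. Lieb},
{\em Sharp uniform convexity and smoothness inequalities for trace norms},
Invent. Math., 115 (1994), pp.~463--482.

\bibitem{BB24}
{\sc R.~L. Bassett and P.~Barkley},
{\em Optimal design of resolvent splitting algorithms}, arXiv:2407.16159, 2024.

\bibitem{BCN24}
{\sc K.~Bredies, E.~Chenchene, and E.~Naldi},
{\em Graph and distributed extensions of the Douglas--Rachford method},
SIAM J. Optim., 34 (2024), pp.~1569--1594.

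\bibitem{CLL26}
{\sc R.~Campoy, S.~B. Lindstrom, and C.~L\'opez-Pastor},
{\em A unified family of multiblock ADMM schemes by means of graph splitting},
arXiv:2610.36278, 2026.

\bibitem{CP16}
{\sc A.~Chambolle and T.~Pock},
{\em On the ergodic convergence rates of a first-order primal-dual algorithm},
Math. Program., 159 (2016), pp.~253--287.

\bibitem{CHYY16}
{\sc C.~Chen, B.~He, Y.~Ye, and X.~Yuan},
{\em The direct extension of ADMM for multi-block convex minimization problems
is not necessarily convergent}, Math. Program., 155 (2016), pp.~57--79.

\bibitem{DLPY17}
{\sc W.~Deng, M.-J. Lai, Z.~Peng, and W.~Yin},
{\em Parallel multi-block ADMM with $o(1/k)$ convergence},
J. Sci. Comput., 71 (2017), pp.~712--736.

\bibitem{GM76}
{\sc D.~Gabay and B.~Mercier},
{\em A dual algorithm for the solution of nonlinear variational problems via
finite element approximation}, Comput. Math. Appl., 2 (1976), pp.~17--40.

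\bibitem{HZ20}
{\sc W.~W. Hager and H.~Zhang},
{\em Convergence rates for an inexact ADMM applied to separable convex
optimization}, Comput. Optim. Appl., 77 (2020), pp.~729--754; arXiv:2001.02503.

\bibitem{HTY12}
{\sc B.~He, M.~Tao, and X.~Yuan},
{\em Alternating direction method with Gaussian back substitution for separable
convex programming}, SIAM J. Optim., 22 (2012), pp.~313--340.

\bibitem{HY12}
{\sc B.~He and X.~Yuan},
{\em On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating
direction method}, SIAM J. Numer. Anal., 50 (2012), pp.~700--709.

\bibitem{HY22}
{\sc B.~He and X.~Yuan},
{\em On construction of splitting contraction algorithms in a
prediction-correction framework for separable convex optimization},
arXiv:2204.11522, 2022.

\bibitem{HJN15}
{\sc N.~He, A.~Juditsky, and A.~Nemirovski},
{\em Mirror Prox algorithm for multi-term composite minimization and
semi-separable problems}, Comput. Optim. Appl., 61 (2015), pp.~275--319.

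\bibitem{KST12}
{\sc S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari},
{\em Regularization techniques for learning with matrices},
J. Mach. Learn. Res., 13 (2012), pp.~1865--1890.

\bibitem{ML12}
{\sc S.~Mahadevan and B.~Liu},
{\em Sparse Q-learning with mirror descent},
in Proc. 28th Conference on Uncertainty in Artificial Intelligence, 2012.

\bibitem{MT23}
{\sc Y.~Malitsky and M.~K. Tam},
{\em Resolvent splitting for sums of monotone operators with minimal lifting},
Math. Program., 201 (2023), pp.~231--262.

\bibitem{NY83}
{\sc A.~S. Nemirovsky and D.~B. Yudin},
{\em Problem Complexity and Method Efficiency in Optimization},
Wiley, New York, 1983.

\bibitem{Nesterov04}
{\sc Y.~Nesterov},
{\em Introductory Lectures on Convex Optimization}, Kluwer, Boston, 2004.

\bibitem{SW96}
{\sc R.~E. Schapire and M.~K. Warmuth},
{\em On the worst-case analysis of temporal-difference learning algorithms},
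Machine Learning, 22 (1996), pp.~95--121.

\bibitem{ST18}
{\sc A.~Sidford and K.~Tian},
{\em Coordinate methods for accelerating $\ell_\infty$ regression and faster
approximate maximum flow},
in Proc. 59th IEEE Symposium on Foundations of Computer Science, 2018.

\bibitem{SS00}
{\sc M.~V. Solodov and B.~F. Svaiter},
{\em An inexact hybrid generalized proximal point algorithm and some new
results on the theory of Bregman functions},
Math. Oper. Res., 25 (2000), pp.~214--230.

\bibitem{Sutton88}
{\sc R.~S. Sutton},
{\em Learning to predict by the methods of temporal differences},
Machine Learning, 3 (1988), pp.~9--44.

\bibitem{WB14}
{\sc H.~Wang and A.~Banerjee},
{\em Bregman alternating direction method of multipliers},
in Advances in Neural Information Processing Systems 27, 2014.

\end{thebibliography}
\end{document}
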